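# A Tight Approximation Threshold for Sparse Equilibrium Computation in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of sparse coarse correlated equilibria (CCE) in Markov games. These are uniform mixtures of polynomially many product policies, and they are what efficient independent no-regret learning would produce. Foster, Golowich and Kakade proved that the problem is hard for three players at inverse-polynomial accuracy, and asked whether it is hard for two. For returns in $[0,1]$, we show that the best accuracy attainable in polynomial time with $m$ players is $1-2/m$:

1. For every $m\ge3$ and every constant $\epsilon<1-2/m$, no polynomial-time algorithm finds a sparse $\epsilon$-CCE unless $\mathsf{PPAD}\subseteq\mathsf{RP}$.
2. For every $m\ge2$ and every constant $\epsilon>1-2/m$, a randomized polynomial-time algorithm finds one. In particular, two-player games admit an approximation scheme.

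If the two players observe each other's actions, we obtain a deterministic, fully polynomial scheme. It gives independent no-regret play in any known game of this kind.

## 1 Introduction

Markov games [Sha53] are the standard model for multi-agent reinforcement learning. Several agents act in a common environment, and their joint action determines their rewards and the next state. In normal-form games, agents who run no-regret algorithms independently approach a coarse correlated equilibrium in polynomial time. This paper determines how much of that guarantee is computationally possible in Markov games.

### 1.1 Independent learning and sparse equilibria

Independent agents play a product policy in each episode. If every agent has regret at most $\epsilon T$ after $T$ episodes, the uniform mixture of these $T$ policies is an $\epsilon$-CCE. Foster, Golowich and Kakade [FGK23] named the task of computing such a mixture SparseCCE.

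Their main theorem for general, history-dependent policies [FGK23, Theorem 4.3 and Corollary 4.4] shows that three-player SparseCCE is intractable for inverse-polynomial $\epsilon$ unless $\mathsf{PPAD}\subseteq\mathsf{RP}$. This leaves room for efficient algorithms with small constant regret per episode. It also leaves out two-player games, which they posed as an open question.

**Problem 1.1.** *For which accuracies $\epsilon$ can a sparse $\epsilon$-CCE of an $m$-player Markov game be computed in polynomial time?*

**Earlier work on Problem 1.1.** Combined with [Rub16], the reduction of [FGK23] gives hardness for some small constant $\epsilon$ under the Exponential Time Hypothesis for PPAD. The method was carried to three-player extensive-form games in [AKSZ24, PR24]. The strongest bound there [PR24] holds for an unspecified constant accuracy and subpolynomial sparsity, assuming PPAD has no quasipolynomial algorithms.

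On the algorithmic side, the independent dynamics of [YAB26] reach accuracy of order $T^{-3/(3H+1)}$, so their bound on the number of episodes is exponential in the horizon $H$. The closest work is that of Chen, Daskalakis, Farina, Golowich and Platanos [CDF+26]. They prove hardness for constant sparsity in three-player normal-form games, and compute $O(1/\epsilon)$-sparse equilibria of two-player games over convex strategy sets, including extensive-form games. The extensive form of a Markov game has size exponential in $H$, so this does not give a polynomial-time algorithm here.

### 1.2 Our contributions

We show that the threshold in Problem 1.1 is $1-2/m$ when returns lie in $[0,1]$.

**Computational hardness.** The first result raises the accuracy in the theorem of [FGK23] from inverse-polynomial to every constant below $1/3$, under the same assumption. The bound tends to the trivial value $1$ as the number of players grows.

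**Theorem 1.2** (Informal version of Corollary 3.2). *If $\mathsf{PPAD}\not\subseteq\mathsf{RP}$, then for $m\ge3$ and constant $\epsilon<1-2/m$, no polynomial-time algorithm computes a sparse $\epsilon$-CCE of an $m$-player Markov game.*

**Matching algorithms.** The constant is optimal. The next result holds in the model of [FGK23], in which a player sees only the states and their own actions and rewards.

**Theorem 1.3** (Informal version of Theorems 5.1 and 6.1). *For $m\ge2$ and constant $\epsilon>1-2/m$, a randomized polynomial-time algorithm computes a sparse $\epsilon$-CCE of an $m$-player Markov game.*

In the three-player instances of [FGK23], and in ours, players can recover one another's past actions. For two-player games with this property we obtain more.

**Theorem 1.4** (Informal version of Theorem 4.1). *In two-player Markov games with observed actions, a sparse $\epsilon$-CCE can be computed deterministically in time polynomial in the size of the game and in $1/\epsilon$.*

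These results answer the two-player question at constant accuracy, and also at inverse-polynomial accuracy when actions are observed. We do not settle inverse-polynomial accuracy with unobserved actions.

**Proof techniques.** The lower bound turns the kibitzer game of [BCI+08] into an elimination contest. At most two players survive, yet any player can almost surely survive by deviating, unless the others' policies reveal a Nash equilibrium of a hard game.

The algorithms exploit the fact that a deviating player does not know which component of the mixture is being played. In [FGK23], the deviator learns the component by watching the others. But behavior that reveals the component is also hard to imitate without knowing it. We use such behavior as a password, which exposes a deviator before they have learned much.

### 1.3 Organization

Section 2 gives definitions, and Section 3 the lower bound. Sections 4 and 5 treat two players, with and without observed actions. Section 6 extends the algorithms to $m$ players, and Section 7 discusses the results. The longer proofs are in the appendices.

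**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural, $\log^+=\max\{\log,0\}$, and $\|\cdot\|$ is the Euclidean norm. In a two-player game, $j$ denotes the opponent of $i$.

## 2 Preliminaries

### 2.1 Markov games

An $m$-player Markov game $\mathcal G$ has $S$ states, a horizon $H$, action sets $\mathcal A_i$, transition kernels $\mathbb P_h(\cdot\mid s,\mathbf a)$, deterministic rewards $R_{i,h}(s,\mathbf a)\in[0,1/H]$, and an initial distribution $\rho$. Rewards in [FGK23] lie in $[-1/H,1/H]$; in that normalization all our accuracies double.

Let $A=\max_i|\mathcal A_i|$. Let $|\mathcal G|$ be the maximum of $2,S,A,H$ and the bit length of the entries. The number of players is a constant throughout.

After step $h$, player $i$ receives the *observation* $o_{i,h}=(r_{i,h},s_{h+1})$, consisting of their reward and the next state. The game has *observed actions* if, for every $i$, the joint action $\mathbf a_h$ is determined by $(h,s_h,a_{i,h},o_{i,h})$. This covers the model in which policies may depend on past joint actions, since the last joint action can be stored in the state.

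### 2.2 Policies and value functions

A policy of player $i$ maps the initial state and their past actions and observations to a distribution on $\mathcal A_i$. It is *Markov* if it depends only on the current step and state. It is *$N$-computable* if circuits of size $N$ output these distributions. We allow rational probabilities; rounding them to $O(\log(HA/\epsilon))$ binary digits changes values by $O(\epsilon)$.

Under a *product policy* $\sigma=(\sigma_1,\dots,\sigma_m)$, the players randomize independently. The expected total reward of player $i$ is $V_i^\sigma\in[0,1]$.

### 2.3 Normal-form games

A pair of mixed strategies is an *$\epsilon$-Nash equilibrium* of a bimatrix game $G=(M_1,M_2)$, with $M_1,M_2\in[0,1]^{n\times n}$, if neither player gains more than $\epsilon$ by deviating. For every constant $c>0$, finding an $n^{-c}$-Nash equilibrium is PPAD-hard [CDT09]. As in [FGK23], $\mathsf{PPAD}\subseteq\mathsf{RP}$ means that PPAD search problems can be solved in randomized polynomial time.

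### 2.4 Equilibria and no-regret

The regret of player $i$ on a sequence of product policies $\sigma^{(1)},\dots,\sigma^{(T)}$ is
$$\mathrm{Reg}_{i,T}=\max_{\pi}\sum_{t=1}^T\Big(V_i^{\pi\times\sigma^{(t)}_{-i}}-V_i^{\sigma^{(t)}}\Big).$$
The maximum ranges over all policies of player $i$ and is attained by a deterministic one. Regret is subadditive under concatenation of sequences.

**Definition 2.1** (SparseCCE [FGK23]). The $(T,\epsilon,N)$-SparseCCE problem asks, given $\mathcal G$, for $N$-computable product policies $\sigma^{(1)},\dots,\sigma^{(T)}$ with $\mathrm{Reg}_{i,T}\le\epsilon T$ for all $i$. Equivalently, their uniform mixture must be an $\epsilon$-CCE.

## 3 Lower bound for three or more players

**Theorem 3.1.** *Fix $m\ge3$ and let $n$ be sufficiently large. From an $n\times n$ bimatrix game $G$ one can construct in polynomial time an $m$-player Markov game $\mathcal G$ with deterministic transitions, observed actions and $|\mathcal G|\le n^{m+13}$, such that the following holds. Given a solution to $(T,\epsilon,N)$-SparseCCE for $\mathcal G$ with*
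$$T\le\exp(n/2^{10}),\qquad \epsilon\le1-\frac2m-\frac3n,$$
*one can find a $(2/n)$-Nash equilibrium of $G$ with probability $1-\delta$ in time $\mathrm{poly}(n,T,N,\log(1/\delta))$.*

Approximate Nash equilibria can be verified, so the theorem also applies to SparseCCE algorithms that sometimes err.

**Corollary 3.2.** *Fix $m\ge3$, $C>0$ and $\epsilon<1-2/m$. If a randomized polynomial-time algorithm solves $m$-player $(|\mathcal G|^C,\epsilon,|\mathcal G|^C)$-SparseCCE with probability $2/3$, then $\mathsf{PPAD}\subseteq\mathsf{RP}$.*

**Proof overview.** Each triple of players in turn plays many rounds of the kibitzer game of [BCI+08]. Two of them play $G$, and the third scores by naming a profitable deviation. We shift the scores so that they sum to a negative number, and eliminate anyone whose total is negative. Only survivors are paid. Since no triple survives intact, some player has value at most $2/m$.

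That player can deviate by running an online learning algorithm over the $T$ components, an idea taken from [FGK23]. Their score then drifts upward unless a Nash equilibrium of $G$ appears during play, and concentration turns the drift into near-certain survival. A similar comparison between small total payoff and large deviation payoffs is used for normal-form games in [FNS07, DLWZ26]. The proof is in Appendix A.

## 4 Upper bound for two players with observed actions

This section introduces the password idea in its simplest form.

**Theorem 4.1.** *There is a deterministic algorithm that, given a two-player Markov game with observed actions and $\epsilon\in(0,1)$, solves $(T,\epsilon,N)$-SparseCCE in time $\mathrm{poly}(|\mathcal G|,1/\epsilon)$, with $T=\Theta(H^2A^2/\epsilon^6)$ and $N=\mathrm{poly}(|\mathcal G|,1/\epsilon)$.*

**Corollary 4.2.** *In a known two-player Markov game with observed actions, there is a polynomial-time algorithm that, when each player runs it separately for $T$ episodes, guarantees $\mathrm{Reg}_{i,T}=O\big((HA)^{1/3}T^{5/6}\big)$ for both. It uses no shared randomness.*

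*Proof.* Let $T_k=\Theta(H^2A^2\,64^k)$ be the length given by Theorem 4.1 for $\epsilon=2^{-k}$. Split the $T$ episodes greedily into blocks of these lengths. Each length occurs $O(1)$ times, and at most $\min\{T,T_1\}$ episodes remain. Both players compute the same sequence for each block and play their own parts. Summing the regrets $2^{-k}T_k$ and the remainder gives the bound. ∎

**Proof overview for Theorem 4.1.** Backward induction gives a Markov CCE, but playing it requires fresh correlation at every step. We replace that correlation by a short seed, which indexes the components of the mixture.

At first player 1's actions are decoded from the seed, and player 2 samples privately from the appropriate conditional distribution. Once these actions have used $\log_2(1/\epsilon)$ bits, a deviator could have guessed them only with probability $\epsilon$. The players then exchange roles. After both have been checked, incentives no longer matter and it suffices to reproduce the equilibrium payoffs. The proof is in Appendix B.

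## 5 Upper bound for general two-player games

We now remove the assumption that actions are observed.

**Theorem 5.1.** *There is a randomized algorithm that, given any two-player Markov game and $\epsilon,\delta\in(0,1/2]$, solves $(T,\epsilon,N)$-SparseCCE with probability $1-\delta$, where*
$$T=|\mathcal G|^{O(\epsilon^{-2}\log(1/\epsilon))}\log(1/\delta),\qquad N=\mathrm{poly}(|\mathcal G|,1/\epsilon).$$
*Its running time is polynomial in $T$ and $N$.*

The new difficulty is that a deviator may spy, using actions that reveal much more about the opponent than the prescribed ones do. We therefore need stage equilibria in which spying is costly.

Consider payoffs $u_1,u_2:\mathcal A_1\times\mathcal A_2\to[0,1]$ and vectors $v^i_{\mathbf a}\in[0,1]^d$. These vectors will encode the law of player $i$'s observation under the joint action $\mathbf a$. A *forecast* $q$ assigns a vector $q_{i,a_i}\in[0,1]^d$ to each player and each of their actions. For a distribution $\mu$ on joint actions, define
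$$\ell_i^q(\mathbf a)=\|v^i_{\mathbf a}-q_{i,a_i}\|^2,\qquad J_i(\mu)=\min_q\mathbb E_{\mathbf a\sim\mu}\,\ell_i^q(\mathbf a).$$
The loss $\ell_i^q$ will bound what a deviator learns. The conditional variance $J_i(\mu)$ measures the evidence that an obedient player $i$ collects about the opponent.

**Lemma 5.2** (Equilibria that charge for information). *For $\lambda,\xi\in(0,1]$ one can compute, in time polynomial in the input length and $1/\xi$, a distribution $\mu$ and a forecast $q$ such that for all $i$ and $a_i'\in\mathcal A_i$,*
$$\mathbb E_{\mathbf a\sim\mu}\big[u_i(a_i',a_j)-u_i(\mathbf a)+\lambda\ell_i^q(a_i',a_j)\big]\le24\lambda\big(J_1(\mu)+J_2(\mu)\big)+\xi.\tag{1}$$
*Their entries have $O(\log(Ad/\xi))$ binary digits.*

**Proof overview for Theorem 5.1.** The players follow recommendations drawn from the distributions of Lemma 5.2. At each step, with probability proportional to $J_i$, this phase ends and player $i$ tests whether the opponent has obeyed. The test is thus unlikely to occur before there is enough evidence.

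This stopping rule also bounds the expected sum of the right side of (1). A deviator therefore pays $\lambda$ per unit of information, up to a small allowance. Finally, we sample $T$ tables of recommendations. Distinguishing this sample from fresh randomness costs as much as the deviator could gain from it. The proof is in Appendix C.

## 6 Multi-player games: The matching upper bound

**Theorem 6.1.** *Fix $m\ge2$. Up to factors depending on $m$, the bounds of Theorem 5.1 hold for $(T,\,1-2/m+\epsilon,\,N)$-SparseCCE in $m$-player games. If actions are observed, so do the deterministic bounds of Theorem 4.1.*

*Proof.* For each pair of players, let everyone else always play a fixed action, and solve the resulting two-player game to accuracy $\epsilon$. Use the same sequence length for all pairs, and failure probability $\delta/\binom m2$ for each. Extend the policies arbitrarily to all other histories, and concatenate the sequences.

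Each player belongs to a $2/m$ fraction of the pairs. Their regret per episode is at most $\epsilon$ on those sequences and at most $1$ on the others. ∎

## 7 Discussion and interpretation

### 7.1 Why two players are different

With two players, punishing a deviator is the task of one opponent and needs no correlation. This fact also underlies the algorithm of Littman and Stone [LS05] for repeated games. With three players, two opponents must punish jointly, and a short seed is soon exhausted. Theorem 3.1 shows that it is then hard to find any effective punishment.

### 7.2 On the role of history dependence

Our policies must remember the past in order to check passwords. This is unavoidable: with Markov policies, the two-player problem is hard at some constant accuracy under the Exponential Time Hypothesis for PPAD [FGK23, Corollary 3.4].

### 7.3 On the role of shared randomness

In Corollary 4.2 the episode number serves as the seed. This works because regret compares against one fixed policy, which cannot depend on the episode number. The algorithm of Theorem 5.1 is randomized, so running it separately would require common coins during preprocessing. All our algorithms assume that the game is known.

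## A Proof of the lower bound (Section 3)

**Proof of Theorem 3.1.** Round the entries of $M_1,M_2$ down to multiples of $1/n$. It suffices to find a $(1/n)$-Nash equilibrium of the rounded game, which we again call $G$.

**Definition A.1** (The game $\mathcal G$). Each player $p$ has actions $a_p=(c_p,d_p)\in\{1,2\}\times[n]$. For a triple $i<j<k$, set
$$g_i=\mathbf 1\{c_k=1\}\big(M_1(d_i,d_j)-M_1(d_k,d_j)\big),$$
$$g_j=\mathbf 1\{c_k=2\}\big(M_2(d_i,d_j)-M_2(d_i,d_k)\big),$$
and define the *scores*
$$f_i=g_i+\frac1{4n},\qquad f_j=g_j+\frac1{4n},\qquad f_k=-g_i-g_j-\frac3{4n}.$$
Let $B=\binom m3$ and $L=n^3$, and let $H$ be the least power of two that is at least $nBL$.

- The first $BL$ steps form $B$ blocks of length $L$, one per triple. All rewards in these steps are zero.
- When a block ends, each member of its triple whose total score in that block is negative is *eliminated*. Eliminated players continue to act.
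- In each remaining step, players who were never eliminated receive $1/H$, and the others receive zero.
- The state stores the set of eliminated players, the three running totals, and the previous joint action.

Each score is a multiple of $1/(4n)$, has absolute value at most $2$, and ranges over an interval of length $2$. Hence
$$S\le2^m(16n^4+1)^3\big((2n)^m+1\big),$$
and $|\mathcal G|\le n^{m+13}$ for large $n$.

Let $\sigma^{(1)},\dots,\sigma^{(T)}$ be the given solution. For a player $p$ and a policy $\pi$, consider the experiment that draws $t^\star\in[T]$ uniformly and plays $\pi\times\sigma^{(t^\star)}_{-p}$. Let $\mathcal E$ be the event that, at some step of a block $i<j<k$ with $k=p$, the laws of $d_i$ and $d_j$ prescribed by $\sigma^{(t^\star)}$ form a $(1/n)$-Nash equilibrium of $G$.

**Lemma A.2.** *Every player $p$ has a policy $\pi_p^\dagger$, computable in time $\mathrm{poly}(n,T,N)$, under which*
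$$\Pr(p\text{ is eliminated})\le\Pr(\mathcal E)+Be^{-n/2048}.$$

We finish the proof using this lemma. The three scores of a triple sum to $-1/(4n)$, so some member of every triple is eliminated. At most two players survive, and each receives $\omega=1-BL/H\ge1-1/n$. Some player $p$ therefore has value at most $2\omega/m$ under the mixture. The CCE condition for $\pi_p^\dagger$ gives
$$\epsilon\ge\omega\Big(1-\Pr(\mathcal E)-Be^{-n/2048}-\frac2m\Big)\ge1-\frac2m-\Pr(\mathcal E)-Be^{-n/2048}-\frac1n.$$
Thus $\Pr(\mathcal E)\ge1/n$ for large $n$.

For each player, simulate the experiment $O(n\log(1/\delta))$ times and test every pair of laws that appears. With probability $1-\delta$, one of them is a $(1/n)$-Nash equilibrium. ∎

**Proof of Lemma A.2.** Consider a block $i<j<k$ containing $p$, and suppose the other players use independent mixed actions. We first find an action with positive expected score.

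- If $p=i$, let $d_i$ be a best response in $G$ to the law of $d_j$. Since $(c_k,d_k)$ is independent of $d_j$, we have $\mathbb Eg_i\ge0$, and so $\mathbb Ef_i\ge1/(4n)$.
- The case $p=j$ is symmetric.
- If $p=k$ and the laws of $d_i,d_j$ are not a $(1/n)$-Nash equilibrium, naming a deviation that gains more than $1/n$ gives $\mathbb Ef_k\ge1/(4n)$.

The states reveal all past actions, so $p$ can evaluate every $\sigma^{(t)}_{-p}$ on the current history. At step $h$, let $e_h^t$ maximize $p$'s expected score against $\sigma^{(t)}_{-p}$, and put $x_h^t=f_p(e_h^t,\mathbf a_{-p,h})$.

The policy $\pi_p^\dagger$ uses multiplicative weights [CMS07] with rate $\eta=1/(64n)$. It starts each block containing $p$ with weight $1$ on every $t$. It plays $e_h^t$ with probability proportional to the weight of $t$, and then multiplies each weight by $1+\eta x_h^t$. Outside these blocks it plays arbitrarily.

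Let $\bar x_h$ be the weighted average of the $x_h^t$ before this update. The total weight is multiplied by $1+\eta\bar x_h$ at step $h$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, comparing the final total weight with the weight of $t^\star$ gives
$$\sum_h\bar x_h\ge\sum_hx_h^{t^\star}-4\eta L-\frac{\log T}\eta\ge\sum_hx_h^{t^\star}-\frac{n^2}8,$$
where sums range over the block.

Let $y_h$ be the expectation of $x_h^{t^\star}$ given $t^\star$ and the past. Outside $\mathcal E$, we have $\sum_hy_h\ge L/(4n)=n^2/4$. The variables
$$D_h=\big(f_p(\mathbf a_h)-\bar x_h\big)+\big(x_h^{t^\star}-y_h\big)$$
are martingale differences with $|D_h|\le4$. Outside $\mathcal E$, the total score of $p$ is at least $\sum_hD_h+n^2/8$. By Azuma's inequality,
$$\Pr\Big(\sum_hD_h<-\frac{n^2}8\Big)\le\exp\Big(-\frac{n^4/64}{32n^3}\Big)=e^{-n/2048}.$$
A union bound over the blocks completes the proof. ∎

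## B Proof of the upper bound with observed actions (Section 4)

The decoding below is the interval method of [HH97]. That recommended actions can act as a passcode was observed for extensive-form correlated equilibria in [FLFS19].

**Proof of Theorem 4.1.** Let $\eta=\epsilon/5$, $K=\lceil HA/\eta^2\rceil$ and $K'=\lceil2/\eta^2\rceil$.

**A Markov equilibrium.** Put $V_{i,H+1}=0$. For $h=H,\dots,1$ and each state $s$, define
$$u_{i,h,s}(\mathbf a)=R_{i,h}(s,\mathbf a)+\sum_{s'}\mathbb P_h(s'\mid s,\mathbf a)V_{i,h+1}(s').\tag{2}$$
By linear programming and rounding, compute an $(\eta/H)$-CCE $\mu_{h,s}$ of this bimatrix game whose entries have $O(\log(HA/\eta))$ binary digits. Set $V_{i,h}(s)=\mathbb E_{\mu_{h,s}}u_{i,h,s}$ and $V_i=\mathbb E_{s\sim\rho}V_{i,1}(s)$. All these numbers lie in $[0,1]$ and have polynomial bit length.

**Lemma B.1.** *For each $(h,s)$ one can compute in polynomial time $K'$ deterministic Markov joint policies whose average value from $(h,s)$ is at least $V_{i,h}(s)-\eta$ for both players.*

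**Defining the policies.** There is one product policy for each seed $\theta=(\theta_1,\theta_2,\theta_3)\in[K]^2\times[K']$, so $T=K^2K'=\Theta(H^2A^2/\epsilon^6)$. Each player maintains integer intervals $I_1\ni\theta_1$ and $I_2\ni\theta_2$, initially $[K]$. Call player $i$ *unverified* while $|I_i|>\eta K$. At step $h$ in state $s$, play is as follows.

1. Suppose someone is unverified. The least such $i$ is the *speaker*. Split $I_i$ by a fixed rule into intervals $I_i(a)$, one for each $a\in\mathcal A_i$. The size of $I_i(a)$ is $|I_i|\,\mu_{h,s}(a_i=a)$, rounded up or down. The speaker plays the action $a$ with $\theta_i\in I_i(a)$. The other player samples privately from $\mu_{h,s}(\cdot\mid a_i=a)$. Both replace $I_i$ by $I_i(a)$.
2. If the speaker is seen to play a different action, the other player raises an *alarm*. From then on that player ignores the other rules and samples privately from their own marginal of $\mu_{h',s_{h'}}$ at each step $h'$.
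3. At the first $(h,s)$ at which both players are verified, the *final phase* begins. The players follow policy number $\theta_3$ of Lemma B.1 until the episode ends.

These policies have circuits of polynomial size. When $\theta_i$ is uniform on $I_i$, the joint action prescribed by rule 1 is within total variation distance $A/(\eta K)\le\eta/H$ of $\mu_{h,s}$.

**Value of the mixture.** Let $\theta$ be uniform, and let both players obey. Until the final phase begins, the seed conditioned on the history is uniform on $I_1\times I_2\times[K']$. Indeed, the speaker's action reveals exactly the new interval, and the other action reveals nothing more.

Each step before the final phase therefore lowers the expectation of
$$U_h=\sum_{g<h}r_{i,g}+V_{i,h}(s_h)$$
by at most $\eta/H$. The final phase loses at most $\eta$ more. The value of the mixture for player $i$ is thus at least $V_i-2\eta$.

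**Value of a deviation.** Let player $i$ use a deterministic policy that does not depend on $\theta$. Intervals, alarms and phases now refer to those of player $j$. Condition on the past states, joint actions and alarms. As long as there is no alarm and the final phase has not begun, the seed is again uniform on $I_1\times I_2\times[K']$.

At every step outside the final phase, including steps after an alarm, the conditional law of $j$'s action is within $\eta/H$ of $j$'s marginal of $\mu_{h,s_h}$. Since $\mu_{h,s_h}$ is an $(\eta/H)$-CCE, each such step raises $\mathbb EU_h$ by at most $2\eta/H$. The deviation is therefore worth at most
$$V_i+2\eta+\Pr(j\text{ enters the final phase}).$$

Consider $X=\mathbf 1\{\text{no alarm}\}\,K/|I_i|$, which changes only when $i$ is the speaker. If $i$ then plays $a$, the alarm is avoided with probability $|I_i(a)|/|I_i|$, in which case $X$ is multiplied by the reciprocal of this number. So $X$ is a nonnegative supermartingale starting at $1$. Entering the final phase requires $X\ge1/\eta$, which has probability at most $\eta$.

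The deviation is worth at most $V_i+3\eta$, so it gains at most $5\eta=\epsilon$. ∎

**Proof of Lemma B.1.** We use Blackwell's argument [Bla56]. Let $x=(V_{1,h}(s),V_{2,h}(s))$. Having chosen policies with value vectors $x_1,\dots,x_k$, set $\Delta_k=\sum_{l\le k}(x-x_l)$.

By dynamic programming over joint actions, choose a deterministic Markov policy whose value vector $x_{k+1}$ maximizes $\langle\Delta_k,x_{k+1}\rangle$. The vector $x$ is the value of a randomized joint policy, so $\langle\Delta_k,x-x_{k+1}\rangle\le0$. Hence $\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2+2$, and $\|\Delta_{K'}\|/K'\le\sqrt{2/K'}\le\eta$. ∎

## C Proofs for general two-player games (Section 5)

### C.1 Proof of Lemma 5.2

For a deviation $e=(i,a_i')$, write
$$g_e(\mu)=\mathbb E_\mu[u_i(a_i',a_j)-u_i(\mathbf a)],\qquad \ell_e^q(\mu)=\mathbb E_\mu\,\ell_i^q(a_i',a_j).$$
Define
$$\Gamma(\mu,q)=\max_e\{g_e(\mu)+\lambda\ell_e^q(\mu)\},\qquad B(\mu,q)=\mathbb E_\mu[\ell_1^q+\ell_2^q].$$
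Since $\min_qB(\mu,q)=J_1(\mu)+J_2(\mu)$, condition (1) reads
$$\Gamma(\mu,q)\le24\lambda\min_{q'}B(\mu,q')+\xi.$$

**The algorithm.** Start with $q^0=0$. In round $k=0,1,\dots$, consider
$$\Psi_k(\mu,q)=24\lambda B(\mu,q)-\Gamma(\mu,q^k).$$
This function is concave in $\mu$ on a simplex and convex in $q$ on a box, with polynomially bounded Lipschitz constant. The projected subgradient method [NO09] therefore finds, in polynomial time, a pair $(\hat\mu,\hat q)$ with
$$\max_\mu\Psi_k(\mu,\hat q)-\min_q\Psi_k(\hat\mu,q)\le\xi/2.$$
Solving to higher accuracy and rounding gives the stated bit length.

If $\min_q\Psi_k(\hat\mu,q)\ge-\xi$, output $(\hat\mu,q^k)$, which satisfies (1). This test can be done exactly, since the minimizing forecast consists of conditional means. Otherwise set $q^{k+1}=\hat q$ and continue. In that case
$$24\lambda B(\mu,q^{k+1})+\xi/2\le\Gamma(\mu,q^k)\qquad\text{for every }\mu.\tag{3}$$

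**Bounding the number of rounds.** Abbreviate $\ell^{q^k}$ to $\ell^k$. For each round $k$ that does not stop, let $\nu^k$ be an exact CCE of the game with payoffs $u_i+4\lambda(\ell_i^k+\ell_i^{k+1})$. Put
$$E_k=B(\nu^k,q^k)+B(\nu^k,q^{k+1}).$$
The CCE inequalities give, for every $e$,
$$g_e(\nu^k)+4\lambda\big(\ell_e^k(\nu^k)+\ell_e^{k+1}(\nu^k)\big)\le4\lambda E_k.\tag{4}$$

Suppose that neither round $k$ nor round $k+1$ stops. We claim that $E_{k+1}\le E_k/2$. Let $\nu=(\nu^k+\nu^{k+1})/2$ and
$$\Sigma_e=\ell_e^k(\nu^k)+\ell_e^{k+1}(\nu^k)+\ell_e^{k+1}(\nu^{k+1}).$$
Averaging (4) for $k$ and $k+1$, and dropping a nonnegative term, gives
$$g_e(\nu)+2\lambda\Sigma_e\le2\lambda(E_k+E_{k+1}).$$

For any vectors $v,v',x,x'$,
$$\|v-x\|^2\le3\big(\|v-x'\|^2+\|x'-v'\|^2+\|v'-x\|^2\big).$$
Take $x=q^k_{i,a_i'}$ and $x'=q^{k+1}_{i,a_i'}$. Let $v$ and $v'$ be $v^i_{(a_i',a_j)}$ with $a_j$ drawn from $\nu^{k+1}$ and $\nu^k$ respectively. Taking expectations shows that $\ell_e^k(\nu^{k+1})\le3\Sigma_e$.

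It follows that $\ell_e^k(\nu)$ and $\ell_e^{k+1}(\nu)$ are both at most $2\Sigma_e$. Hence $\Gamma(\nu,q^k)$ and $\Gamma(\nu,q^{k+1})$ are both at most $2\lambda(E_k+E_{k+1})$. Now apply (3) to $\nu$ in rounds $k$ and $k+1$:
$$12\lambda E_{k+1}\le24\lambda\big(B(\nu,q^{k+1})+B(\nu,q^{k+2})\big)\le4\lambda(E_k+E_{k+1}).$$
This proves the claim.

Finally, $E_0\le4d$. If rounds $0,\dots,k$ do not stop, then (3) and (4) give
$$\xi/2\le\Gamma(\nu^k,q^k)\le4\lambda E_k\le16d\,2^{-k}.$$
So the algorithm stops within $O(\log(2d/\xi))$ rounds. ∎

### C.2 Proof of Theorem 5.1

Let $Z=S|\mathcal A_1||\mathcal A_2|$, which bounds the number of observations a player can receive at a given $(h,s)$. Set
$$\eta=\frac\epsilon{11},\qquad\kappa=1+2\log\frac1\eta,\qquad L=\Big\lceil\frac{\kappa+2}\eta\Big\rceil,\qquad\lambda=\frac\eta{24L},$$
$$D=3\big(3+\log(HZ)\big),\qquad K=e^{D/\lambda}.$$
Note that $K=|\mathcal G|^{O(\epsilon^{-2}\log(1/\epsilon))}$.

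**Safe and punishing policies.** For each $i$, approximately solve the zero-sum Markov game with rewards $R_i$ by backward induction. This yields Markov policies $\alpha_i$ for $i$ and $\gamma_j$ for $j$ with the following property. If $w_{i,h}(s)$ is the best-response value of $i$ against $\gamma_j$ from $(h,s)$, then $\alpha_i$ earns at least $w_{i,h}(s)-\eta$ from $(h,s)$ against every policy.

Let $\beta_i$ be a deterministic Markov policy that is a best response to $\alpha_j$ from every $(h,s)$, and let $b_{i,h}(s)$ be its value.

**Stage equilibria.** Put $V_{i,H+1}=0$ and work backward. We suppress $(h,s)$ where it is clear. Let $P^i_{\mathbf a}$ be the law of $i$'s observation under $\mathbf a$. Round its square root upward to a dyadic vector $v^i_{\mathbf a}\in[0,1]^Z$ with
$$v^i_{\mathbf a}\ge\sqrt{P^i_{\mathbf a}}\ \text{ coordinatewise},\qquad\|v^i_{\mathbf a}\|^2\le1+1/H.\tag{5}$$

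Apply Lemma 5.2 to these vectors and the payoffs (2), with $\xi=\eta/H$, obtaining $\mu$ and $q$. Write $J_i=J_i(\mu)\le2$ and $p_i=J_i/L$, so that $p_1+p_2\le1$. Define
$$V_{i,h}(s)=(1-p_1-p_2)\,\mathbb E_\mu u_i+p_i\,b_{i,h}(s)+p_j\,w_{i,h}(s),\tag{6}$$
and $V_i=\mathbb E_{s\sim\rho}V_{i,1}(s)$.

By induction $V_{i,h}\in[0,(H-h+1)/H]$, so the payoffs (2) lie in $[0,1]$. The bit lengths of $\mu$ and $v$ are bounded in advance, so those of the values stay polynomial.

**Defining the policies.** A *seed* $\theta$ specifies, for every $(h,s)$, a recommendation $\hat{\mathbf a}_{h,s}$ and a flag $z_{h,s}\in\{0,1,2\}$. In a *random seed* all entries are independent, with $\hat{\mathbf a}_{h,s}\sim\mu$ and $\Pr(z_{h,s}=i)=p_i$ for $i=1,2$.

Let $\tau$ be the first step with $z_{h,s_h}\ne0$, or $H+1$ if there is none. Under the product policy $\sigma^\theta$, both players follow their recommendations before step $\tau$. Meanwhile player $i$ computes $\Phi_i=\prod_{h<\tau}\phi_{i,h}$, where
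$$\phi_{i,h}=\frac{v^i_{\hat{\mathbf a}}(o_{i,h})}{\bar v^i_{\hat a_i}(o_{i,h})},\qquad\bar v^i_{a_i}=\mathbb E_\mu[v^i_{\mathbf a}\mid a_i].$$
Here $\hat{\mathbf a}=\hat{\mathbf a}_{h,s_h}$. If the denominator vanishes, so does the numerator, and we set the ratio to zero. This is a square-root likelihood test in the style of Le Cam [LeC86].

If $\tau\le H$, call player $i=z_{\tau,s_\tau}$ the *examiner*. From step $\tau$ on:

- player $j$ follows $\alpha_j$;
- if $\Phi_i\ge1/\eta$, the examiner *accepts* and follows $\beta_i$;
- otherwise the examiner *rejects* and follows $\gamma_i$.

Each player uses only $\theta$ and their own history, and the policies are $\mathrm{poly}(|\mathcal G|,1/\epsilon)$-computable. The algorithm outputs $\sigma^{\theta_1},\dots,\sigma^{\theta_T}$ for independent random seeds $\theta_1,\dots,\theta_T$.

**Lemma C.1** (Obedient play). *For a random seed, $\mathbb E_\theta V_i^{\sigma^\theta}\ge V_i-5\eta$.*

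To analyze deviations by $i$, define for each $(h,s,a_i)$ a distribution $Q_{a_i}$ on observations, proportional to
$$\tilde Q_{a_i}(o)=q_{i,a_i}(o)^2+\frac1{HZ}.$$

The *record* $\omega$ of an episode consists of $s_1$, the pairs $(a_{i,h},o_{i,h})_{h<\tau}$, and, if $\tau\le H$, a label saying which of $\alpha_j,\beta_j,\gamma_j$ the opponent then follows. Let $F(\omega)\in[0,1]$ be $\sum_{h<\tau}r_{i,h}$ plus the best-response value from $(\tau,s_\tau)$ against the labelled policy. The second term is zero if $\tau=H+1$. Finally, let
$$\Lambda=\prod_{h<\tau}\frac{P^i_{(a_{i,h},\hat a_{j,h})}(o_{i,h})}{Q_{a_{i,h}}(o_{i,h})},$$
where $\hat a_{j,h}$ is $j$'s recommendation at $(h,s_h)$.

**Lemma C.2** (Deviations). *Suppose $i$ follows a fixed deterministic policy and $j$ follows $\sigma_j^\theta$ for a random seed. Then $\mathbb EF+\Pr(\Lambda>K)\le V_i+4\eta$.*

**Passing to $T$ seeds.** We truncate the likelihood ratio, as in channel resolvability [HV93].

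A seed and a record together determine $j$'s actions and observations before $\tau$, because rewards are deterministic. They therefore determine $\Lambda$, and whether the seed produces the stopping time and label shown in the record. Let $X_\omega(\theta)=\Lambda\mathbf 1\{\Lambda\le K\}$ if it does, and $X_\omega(\theta)=0$ otherwise. This variable lies in $[0,K]$ and does not depend on the deviation policy. Let
$$M(\omega)=\rho(s_1)\prod_{h<\tau}Q_{a_{i,h}}(o_{i,h}).$$

For a deterministic policy $\pi$, let $\Omega_\pi$ be the set of records whose actions agree with $\pi$. For each length and label, the weights $M(\omega)$ of these records sum to at most $1$. Hence $\sum_{\omega\in\Omega_\pi}M(\omega)\le3H+1$.

Under $\pi\times\sigma_j^\theta$, the probability that the record is $\omega\in\Omega_\pi$ and $\Lambda\le K$ equals $M(\omega)X_\omega(\theta)$. The value of $\pi$ is at most the expectation of $F$, so for every seed
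$$V_i^{\pi\times\sigma_j^\theta}\le1-\sum_{\omega\in\Omega_\pi}M(\omega)\big(1-F(\omega)\big)X_\omega(\theta).\tag{7}$$
For a random seed, the right side has expectation
$$1-\mathbb E\big[(1-F)\mathbf 1\{\Lambda\le K\}\big]\le\mathbb EF+\Pr(\Lambda>K)\le V_i+4\eta.$$

Each player has at most $(3H+1)S(AZ)^H$ records. By Hoeffding's inequality and a union bound, some $T=K^2\,\mathrm{poly}(|\mathcal G|,1/\epsilon)\log(1/\delta)$ ensures that, with probability $1-\delta$, the following hold for both players:

- the sample mean of every $X_\omega$ is within $\eta/(3H+1)$ of its expectation;
- the sample mean of $V_i^{\sigma^\theta}$ is within $\eta$ of its expectation.

On this event, (7) shows that every deviation has average value at most $V_i+5\eta$. By Lemma C.1, the mixture has value at least $V_i-6\eta$. The difference is at most $11\eta=\epsilon$. ∎

### C.3 Proofs of Lemmas C.1 and C.2

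In both lemmas the seed is random. Its entries at $(h,s_h)$ are independent of the play before step $h$, so we may regard them as drawn at that step. Write $J_{i,h}$ for $J_i$ at $(h,s_h)$.

Define the nominal payoff
$$Y_i=\sum_{h<\tau}r_{i,h}+\begin{cases}b_{i,\tau}(s_\tau)&\text{if }i\text{ is the examiner},\\ w_{i,\tau}(s_\tau)&\text{if }j\text{ is the examiner},\\ 0&\text{if }\tau=H+1.\end{cases}$$
Let $\mathbf a_h$ be the joint action actually played. Whether or not $i$ obeys, telescoping (6) gives
$$\mathbb EY_i=V_i+\mathbb E\sum_{h<\tau}\big(u_{i,h,s_h}(\mathbf a_h)-\mathbb E_{\mu_{h,s_h}}u_{i,h,s_h}\big).\tag{8}$$

**Proof of Lemma C.1.** Under obedient play, (8) gives $\mathbb EY_i=V_i$. If the examiner accepts, each player's continuation value is at least the nominal one minus $\eta$. It therefore suffices to show, for each $i$, that $i$ is the examiner and rejects with probability at most $2\eta$.

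First, the test is rarely held too early. The probability that $i$ is the examiner and $\sum_{h<\tau}J_{i,h}<\kappa$ equals
$$\mathbb E\sum_{h=1}^H\mathbf 1\Big\{h\le\tau,\ \sum_{g<h}J_{i,g}<\kappa\Big\}\frac{J_{i,h}}L\le\frac{\kappa+2}L\le\eta.$$

Second, condition on the past and on $h<\tau$. By (5), $P^i_{\mathbf a}(o)/v^i_{\mathbf a}(o)\le v^i_{\mathbf a}(o)$ whenever $P^i_{\mathbf a}(o)>0$. Therefore
$$\mathbb E[\phi_{i,h}^{-1}]\le\mathbb E_\mu\langle v^i_{\mathbf a},\bar v^i_{a_i}\rangle=\mathbb E_\mu\|v^i_{\mathbf a}\|^2-J_{i,h}\le\exp(1/H-J_{i,h}).$$
It follows that $\Phi_i^{-1}\exp\big(\sum_{h<\tau}J_{i,h}-1\big)$ has expectation at most $1$.

If $\Phi_i<1/\eta$ and $\sum_{h<\tau}J_{i,h}\ge\kappa$, this variable exceeds $\eta e^{\kappa-1}=1/\eta$. By Markov's inequality, that event has probability at most $\eta$. ∎

**Proof of Lemma C.2.** Let $\mathcal L=\mathbb E\sum_{h<\tau}\ell_i^q(\mathbf a_h)$. We bound the deviator's nominal payoff, their chance of passing the test, and the likelihood ratio.

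*The nominal payoff.* The flag probabilities give
$$\mathbb E\sum_{h<\tau}(J_{1,h}+J_{2,h})\le L\Pr(\tau\le H)\le L.$$
The deviator's action is determined by the past, so (1) applies at every step before $\tau$. With (8), this yields
$$\mathbb EY_i\le V_i+24\lambda L+H\xi-\lambda\mathcal L=V_i+2\eta-\lambda\mathcal L.$$

*The test.* Suppose $i$ plays $a'$ at a step $h<\tau$. Given the past and $\hat a_j$, player $j$'s observation has law $P^j_{(a',\hat a_j)}$ and is independent of $\hat a_i$. Averaging the numerator of $\phi_{j,h}$ over $\hat a_i$ gives its denominator. So $\phi_{j,h}$ has conditional expectation at most $1$.

Hence $\mathbb E\Phi_j\le1$, and $j$ is the examiner and accepts with probability at most $\eta$. Outside that event, $F=Y_i$ by the definitions of $b$ and $w$. Thus
$$\mathbb EF\le V_i+3\eta-\lambda\mathcal L.\tag{9}$$

*The likelihood ratio.* We use the elementary inequality
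$$x\log x-x+1\le(3+\log^+x)(\sqrt x-1)^2\qquad(x\ge0).$$
To check it, put $y=\sqrt x$. For $y\le1$, the bound $\log y\le y-1$ makes the left side at most $(2y+1)(y-1)^2$. For $y\ge1$, it suffices that $2(2y-1)\log y\le(y-1)(3y-1)$, which follows from $\log y\le(y-1/y)/2$.

Fix a step and a joint action, and drop the indices. We have $P/\tilde Q\le HZ$ and $\log\sum_o\tilde Q(o)\le\sum_o\tilde Q(o)-1$. So
$$\mathrm{KL}(P\|Q)\le\sum_o\Big(P\log\frac P{\tilde Q}-P+\tilde Q\Big)\le\big(3+\log(HZ)\big)\Big\|\sqrt P-\sqrt{\tilde Q}\Big\|^2.$$
Both $\|\sqrt P-v\|^2$ and $\|q-\sqrt{\tilde Q}\|^2$ are at most $1/H$, because $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$. Hence
$$\mathrm{KL}(P\|Q)\le D\big(\|v-q\|^2+2/H\big).$$
Summing over steps gives $\mathbb E\log\Lambda\le D(\mathcal L+2)$.

Each factor of $\Lambda^{-1}$ has conditional expectation at most $1$, so $\mathbb E\Lambda^{-1}\le1$. Since $\log^+\Lambda\le\log\Lambda+\Lambda^{-1}$, Markov's inequality gives
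$$\Pr(\Lambda>K)\le\frac{D(\mathcal L+2)+1}{\log K}\le\lambda\mathcal L+3\lambda\le\lambda\mathcal L+\eta.\tag{10}$$
Adding (9) and (10) proves the lemma. ∎
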